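# The breakdown point of hard instance ranking at a given sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** The order-inversal breakdown point (OIBDP) is the fraction of instances that must be replaced in order to reverse all signs of a ranking coefficient. For hard ranking with several regressors, the known results are worst-case upper bounds that tend to one as the dimension grows. We ask for the value of the OIBDP at the sample that is actually observed. We give a formula in terms of the angular halfspace depth that holds for every sample, up to an error of order $\sqrt{p/n}$, and that extends to sparse estimators with $p\gg n$. It yields sharp two-sided bounds for the expected OIBDP and the exact maximum bias curve of the maximum rank correlation estimator. For noise-free data with many i.i.d. regressors, none of which dominates, the OIBDP converges to the universal constant $0.1526\ldots$, about half of its univariate value.

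***Keywords—*** Breakdown point; Maximum bias; Instance ranking problems; Angular halfspace depth

## 1 Introduction

A few contaminated observations can distort an estimator considerably. Robust statistics measures this effect globally by the maximum bias curve and by the breakdown point (Hampel [1971], Donoho and Huber [1983]). If only the direction of a coefficient matters, a breakdown has to be defined through that direction, as Zhao et al. [2018] did for classification.

Instance ranking is a problem of this kind. In hard ranking, one selects the scoring function that misranks the fewest pairs (Clémençon et al. [2008]). For linear scores, this is the maximum rank correlation estimator of Han [1987]. Werner [2021] introduced the OIBDP for such problems. For the indicator loss, he obtained the asymptotic value $1-\sqrt{0.5}$ for $p=1$ and the upper bound $p/(p+1)$ for fixed $p\ge2$, leaving open whether better outlier schemes exist. These results address the clean data that are hardest to attack. They do not say how many outliers a particular sample, or a typical sample from a model, can withstand. This is the question that we answer.

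The closest further results concern a single rank correlation coefficient (Capéraà and Garralda Guillem [1997], Raymaekers and Rousseeuw [2021]) or the influence function of Han's estimator (Alfons et al. [2017]). Maximum bias curves in regression are obtained by comparing the objective at the true and at a target coefficient (Martin et al. [1989], Berrendero and Zamar [2001]), and our lower bounds extend this idea. Related thresholds have been studied for consensus rankings (Goibert et al. [2023]), for poisoning attacks on differentiable losses (Lu et al. [2023]) and for univariate M-estimators at a given sample (Ke and Avella Medina [2026]). To our knowledge, neither the multivariate OIBDP at a given sample nor the maximum bias of Han's estimator has been determined.

The difficulty is that the pairwise comparisons created by $m$ outliers depend heavily on each other. We show that this hardly restricts the attacker, because outliers on widely separated scales can imitate any continuous distribution of comparisons. The attack then becomes a linear problem that can be dualized.

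We obtain three main results: **i)** a formula for the OIBDP at an arbitrary sample (Thm. 4.1); **ii)** for noisy models, sharp bounds for the expected OIBDP (Thm. 4.2) and the exact maximum bias (Thm. 5.1); **iii)** for noise-free random designs, the limit of the OIBDP and its universal value (Thms. 5.2 and 5.3).

Sec. 2 fixes the notation. Sec. 3 identifies the coefficients that outliers can enforce. Sec. 4 treats fixed samples and designs, Sec. 5 treats random designs, and Sec. 6 discusses the scope of the results. Two auxiliary proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Ranking problems

Let $Z_n$ consist of $n\ge2$ instances $(X_i,Y_i)\in\mathbb R^p\times\mathbb R$, and write $x\theta$ for the inner product. For $I\subset\{1,\dots,n\}$, the number of misranked pairs in $I$ is
$$N_I(\theta)=\#\{i<j \text{ in } I : (Y_i-Y_j)(X_i-X_j)\theta<0\}.$$
We write $N$ for the count on the whole clean sample and $\tilde N$ for the count on a contaminated sample. As in Werner [2021], ties cause no loss. The estimator $\hat\beta$ minimizes the count over
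$$\Theta=\{\theta\in\mathbb R^p:\|\theta\|_2=1,\ \|\theta\|_0\le q\},\qquad 1\le q\le p,$$
so $q=p$ is the unrestricted problem. All results hold for every rule that selects among the minimizers. Our errors are expressed through
$$r=\sqrt{q\log(ep/q)/n},$$
and we assume $r\le1$. Note that $r\ge n^{-1/2}$ and $nq\le n^2r$. The letter $C$ denotes absolute constants that may change from line to line.

A sample is **linearly rankable** if $\min_\Theta N=0$. It is in **general position** if no $\theta\in\Theta$ gives the same score to $q+1$ instances. In this case, each $\theta$ ties at most $nq/2$ pairs. General position holds almost surely for i.i.d. regressors with a density.

### 2.2 Quantitative robustness

**Definition 2.1** (Werner [2021, Def. 3.2]). For $\beta\in\Theta$, let $S^-=\{\theta\in\Theta:\theta_j\beta_j<0 \text{ whenever }\beta_j\ne0\}$. The **OIBDP** is
$$\check\epsilon=\check\epsilon(\beta,Z_n)=\min\{m/n:\hat\beta(Z_n^m)\in S^-\text{ for some }Z_n^m\},$$
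where $Z_n^m$ arises from $Z_n$ by replacing $m$ instances arbitrarily and $\min\emptyset=1$.

The population version uses the true coefficient, and the sample version uses $\beta=\hat\beta(Z_n)$. The set $S^-$ is open in $\Theta$ and contains $-\beta$. The number of pairs that involve at least one of $m$ outliers is $M_m=\binom n2-\binom{n-m}2$. With $b(\epsilon)=1-(1-\epsilon)^2$, we have
$$0\le M_m\Big/\binom n2-b(m/n)\le \frac1n. \tag{2.1}$$

### 2.3 Uniform deviations

We use the following standard consequence of symmetrization and chaining (see Boucheron et al. [2013, Ch. 13]). If $\mathcal C$ has VC dimension at most $V\ge1$, the $U_i$ are independent and $|a_i|\le1$, then
$$E\sup_{A\in\mathcal C}\Big|\sum_{i=1}^ka_i\big(\mathbf 1(U_i\in A)-P(U_i\in A)\big)\Big|\le C\sqrt{Vk}. \tag{2.2}$$
By Sauer's lemma, halfspaces with normal vector in $\Theta$, and intersections of four of them, satisfy $V\le Cq\log(ep/q)$.

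Now let $\xi_1,\dots,\xi_n$ be independent and let $U_{ij}\in\mathbb R^p$ be a function of $(\xi_i,\xi_j)$. Splitting the pairs into at most $n$ matchings and applying Eq. (2.2) to each gives
$$E\sup_{\theta\in\Theta}\Big|\sum_{i<j}\big(\mathbf 1(U_{ij}\theta<0)-P(U_{ij}\theta<0)\big)\Big|\le Cn^2r. \tag{2.3}$$

## 3 Outliers and the coefficients that they can enforce

### 3.1 A multiscale outlier scheme

For a finite measure $\mu$ on $\mathbb R^p$, put $\ell_\mu(\theta)=\mu\{u:u\theta<0\}$. This is the loss caused by comparisons that are distributed according to $\mu$.

**Lemma 3.1.** *Let $|I|=n-m$ and let $\nu$ be a probability measure with a density. The instances in $I$ can be completed by $m$ outliers such that*
$$\sup_\Theta|\tilde N-N_I-M_m\ell_\nu|\le Cn^2r.$$

**Proof.** Put $w_k=n-m+k-1$, so that $\sum_{k=1}^m w_k=M_m$. Draw $u_1,\dots,u_m$ independently from $\nu$. Almost surely, all $q\times q$ minors of the matrix with rows $u_k$ are non-zero. By Eq. (2.2), we can fix such a realization with
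$$\sup_{\theta\in\Theta}\Big|\sum_kw_k\mathbf 1(u_k\theta<0)-M_m\ell_\nu(\theta)\Big|\le Cn^2r .$$
No $\theta\in\Theta$ is orthogonal to $q$ of the $u_k$. By compactness, there is $\eta>0$ such that each $\theta\in\Theta$ has $|u_k\theta|\le\eta$ for fewer than $q$ indices $k$.

Let $K$ bound the norms of all $X_i$ and $u_k$, and choose $T\ge\max(1,K/\eta)$. The outliers are
$$X_k^0=T^ku_k,\qquad Y_k^0=\max_iY_i+k .$$
The $k$-th outlier has $w_k$ predecessors, namely the retained instances and the earlier outliers. Each predecessor has a smaller response and a regressor of norm at most $KT^{k-1}\le\eta T^k$. Hence, if $|u_k\theta|>\eta$, all of these $w_k$ pairs are misranked when $u_k\theta<0$, and none is misranked otherwise. The remaining indices account for at most $nq$ pairs. $\Box$

### 3.2 The price of a coefficient

For a probability measure $Q$ on $\Theta$, the angular halfspace depth of $\gamma\in\Theta$ (Small [1987], Liu and Singh [1992]) is
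$$D(\gamma,Q)=\inf_{u:\,u\gamma\ge0}Q\{\theta:u\theta\ge0\}.$$

**Definition 3.1.** For a bounded Borel function $f$ on $\Theta$, the **price** $c(f,\gamma)$ is the smallest $c\ge0$ such that
$$f(\gamma)-\int f\,dQ\le c\,(1-D(\gamma,Q))\quad\text{for all probability measures }Q\text{ on }\Theta. \tag{3.1}$$

One may think of $Q$ as a population of competitors of $\gamma$. The left side is their average advantage, and $1-D(\gamma,Q)$ is the largest share of them that one comparison can penalize while sparing $\gamma$.

Let $\mathcal A_\gamma$ be the set of probability measures with a density on $\{u:u\gamma>0\}$. The map $u\mapsto Q\{\theta:u\theta<0\}$ is lower semicontinuous by Fatou's lemma, so
$$1-D(\gamma,Q)=\sup_{\nu\in\mathcal A_\gamma}\int\ell_\nu\,dQ. \tag{3.2}$$
For a standard normal vector $G$ and $\eta>0$, let $\nu_\eta\in\mathcal A_\gamma$ be the law of $G-(G\gamma)\gamma+\eta|G\gamma|\gamma$. If $\theta$ makes the angle $\alpha\in\,]0,\pi]$ with $\gamma$, the Cauchy law of a ratio of independent normal variables gives
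$$\ell_{\nu_\eta}(\theta)=\tfrac12-\tfrac1\pi\arctan(\eta\cot\alpha), \tag{3.3}$$
where $\cot\pi=-\infty$. Letting $\eta\to0$ in Eq. (3.2), we get
$$1-D(\gamma,Q)\ge\tfrac12Q(\Theta\setminus\{\gamma\}). \tag{3.4}$$

**Lemma 3.2.** *The price has the following properties.*

**i)** $f(\gamma)-\inf f\le c(f,\gamma)\le2(f(\gamma)-\inf f)$.

**ii)** *$c(af+a',\gamma)=a\,c(f,\gamma)$ for $a\ge0$ and $a'\in\mathbb R$, and $|c(f,\gamma)-c(g,\gamma)|\le4\|f-g\|_\infty$.*

**iii)** $c(\ell_\mu,\gamma)\le\ell_\mu(\gamma)+2\sup_{\theta\in\Theta}\mu\{u:u\theta=0\}$.

**Proof.** Dirac measures give the lower bound in i). The left side of Eq. (3.1) is at most $(f(\gamma)-\inf f)\,Q(\Theta\setminus\{\gamma\})$, so Eq. (3.4) gives the upper bound.

The price is homogeneous, invariant under adding constants and subadditive in $f$. Applying i) to $\pm(f-g)$ then proves ii).

For iii), note that
$$\ell_\mu(\gamma)-\int\ell_\mu\,dQ\le\int_{\{u\gamma<0\}}\big(Q\{u\theta>0\}+Q\{u\theta=0\}\big)\,\mu(du).$$
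The first summand is at most $1-D(\gamma,Q)$, because $-u$ is admissible in the definition of the depth. By Fubini's theorem, the second integrates to at most $Q(\Theta\setminus\{\gamma\})\sup_\theta\mu\{u\theta=0\}$. Now use Eq. (3.4). $\Box$

**Theorem 3.1.** *There is an absolute constant $C_0$ such that the following holds for every sample, every retained set $I$ of size $n-m$ and every $\gamma\in\Theta$.*

**a)** *If $\gamma$ minimizes $\tilde N$ for some choice of $m$ outliers, then $c(N_I,\gamma)\le M_m$.*

**b)** *If $c(N_I,\gamma)\le M_m-C_0n^2r$, then for each $\delta\in\,]0,\pi]$ there are $m$ outliers such that every minimizer of $\tilde N$ makes an angle less than $\delta$ with $\gamma$.*

**Proof. a)** Consider a pair $(X,Y),(X',Y')$ that involves an outlier, and let $u=(Y-Y')(X-X')$. Its contribution to $\int\tilde N\,dQ-\tilde N(\gamma)$ is $Q\{u\theta<0\}-\mathbf 1(u\gamma<0)\le1-D(\gamma,Q)$. Therefore, for all $Q$,
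$$0\le\int\tilde N\,dQ-\tilde N(\gamma)\le\int N_I\,dQ-N_I(\gamma)+M_m(1-D(\gamma,Q)).$$

**b)** Put $c=c(N_I,\gamma)$ and $\Phi(Q,\nu)=\int(N_I+c\ell_\nu)\,dQ$ for $\nu\in\mathcal A_\gamma$. The measures $Q$ form a weakly compact convex set. The function $\Phi$ is affine in each argument, lower semicontinuous in $Q$ and continuous in $\nu$ with respect to total variation. Under these conditions, $\sup_\nu\min_Q\Phi=\min_Q\sup_\nu\Phi$ (Sion [1958]). By Eqs. (3.1) and (3.2), this value is at least $N_I(\gamma)$. Hence some $\nu'\in\mathcal A_\gamma$ satisfies
$$N_I(\theta)+c\,\ell_{\nu'}(\theta)\ge N_I(\gamma)-1\quad\text{for all }\theta\in\Theta .$$

By Eq. (3.3), we can choose $\eta$ such that $\ell_{\nu_\eta}\ge1/3$ at all angles $\alpha\ge\delta$. Apply Lemma 3.1 to $\nu=(c\nu'+(M_m-c)\nu_\eta)/M_m$. Since $\ell_\nu(\gamma)=0$, every $\theta$ at an angle of at least $\delta$ satisfies
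$$\tilde N(\theta)-\tilde N(\gamma)\ge(M_m-c)/3-1-2Cn^2r .$$
This is positive if $C_0$ is large enough. $\Box$

## 4 The breakdown point of the hard continuous ranking problem

### 4.1 Arbitrary samples

**Theorem 4.1.** *For every sample and every $\beta\in\Theta$,*
$$\frac{m_0}n\le\check\epsilon(\beta,Z_n)\le\frac{m_0}n+Cr,$$
*where $m_0$ is the smallest $m$ such that $c(N_I,\gamma)\le M_m$ for some $I$ of size $n-m$ and some $\gamma\in S^-$.*

To close the gap in Thm. 3.1, we need a few more outliers. Deleting further clean instances can raise the price, but deleting them at random essentially does not.

**Lemma 4.1.** *Let $m\le\lceil n/2\rceil$, $|I|=n-m$, $\gamma\in S^-$ and $x\ge0$. If $c(N_I,\gamma)\le M_m+xn^2$, then $\check\epsilon\le m/n+C(r+x)$.*

**Proof.** Put $t=r+x$ and $\kappa=At$ for an absolute constant $A\ge6$ to be chosen. For $\kappa\ge1$, the claim is trivial. Otherwise $n>36$, and hence $|I|\ge n/3+1$.

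Delete each element of $I$ independently with probability $\kappa$. Let $k$ be the number of deleted elements and $J$ the remaining set. Then $EN_J=(1-\kappa)^2N_I$ and $\operatorname{Var}(k)\le n/4$. By Eq. (2.3) and the inequalities of Markov and Chebyshev, some realization satisfies
$$\|N_J-(1-\kappa)^2N_I\|_\infty\le Cn^2r,\qquad \big|k-\kappa|I|\big|\le nt .$$
Lemma 3.2 ii) gives $c(N_J,\gamma)\le M_m+Cn^2t$, where $C$ does not depend on $A$. On the other hand,
$$M_{m+k}-M_m\ge k(|I|-1)/2\ge(A/3-1)\,n^2t/6 .$$
For large $A$, Thm. 3.1 b) therefore applies to $J$. As $S^-$ is open, $m+k\le m+(A+1)nt$ outliers cause a breakdown. $\Box$

**Proof of Thm. 4.1.** The lower bound is Thm. 3.1 a). For $m=\lceil n/2\rceil$, Lemma 3.2 i) gives $c(N_I,\gamma)\le(n-m)^2\le M_m$, so $m_0\le\lceil n/2\rceil$. The upper bound is Lemma 4.1 with $x=0$. $\Box$

### 4.2 Linearly rankable samples

For the rankable data considered by Werner [2021], the formula reduces to counting.

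**Corollary 4.1.** *Let the sample be in general position. Let $m_1$ be the smallest $m$ such that $N_I(\gamma)\le M_m$ for some $I$ of size $n-m$ and some $\gamma\in S^-$. Then $\check\epsilon\le m_1/n+Cr$. If the sample is linearly rankable, then also $\check\epsilon\ge m_1/n$.*

**Proof.** We have $N_I=\ell_\mu$, where $\mu$ counts the vectors $(Y_i-Y_j)(X_i-X_j)$ for the pairs in $I$ with $Y_i\ne Y_j$. Lemma 3.2 iii) gives $c(N_I,\gamma)\le N_I(\gamma)+nq$. By Eq. (2.1), $m_1\le\lceil n(1-\sqrt{0.5})\rceil$, so Lemma 4.1 applies. For a rankable sample, Lemma 3.2 i) gives $c(N_I,\gamma)\ge N_I(\gamma)$, whence $m_0\ge m_1$. $\Box$

**Remark 4.1.** In particular, $\check\epsilon\le1-\sqrt{0.5}+Cr$ for all samples in general position, which replaces the bound $p/(p+1)$ of Werner [2021, Cor. 4.2] for these samples.

### 4.3 Expected OIBDP

The expected OIBDP of Werner [2021, Def. 4.1] is $E\check\epsilon$ for a fixed design and $Y_i=X_i\beta+\xi_i$ with i.i.d. errors. Put $\omega_{ij}=|2P(Y_i>Y_j)-1|$, and choose the sign of $U_{ij}=\pm(X_i-X_j)$ such that $U_{ij}\beta\ge0$. Define
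$$\Delta=\min_{\gamma\in S^-}\binom n2^{-1}\sum_{i<j}\omega_{ij}\mathbf 1(U_{ij}\gamma<0)\in[0,1].$$
Up to ties, $\Delta$ is the smallest excess ranking risk of a sign-reversed coefficient.

**Theorem 4.2.** *For a design in general position and continuously distributed errors,*
$$1-\sqrt{1-\Delta/2}-Cr\ \le\ E\check\epsilon\ \le\ 1-\frac1{\sqrt{1+\Delta}}+Cr .$$

Both main terms lie in $[\Delta/4,\Delta/2]$, and they coincide for $\Delta=1$.

**Proof.** Differences of errors are symmetric. Hence, if $U_{ij}\theta\ne0$, the pair $(i,j)$ is misranked by $\theta$ with probability
$$(1-\omega_{ij})/2+\omega_{ij}\mathbf 1(U_{ij}\theta<0), \tag{4.1}$$
as in the excess risk formula of Clémençon et al. [2008]. Let $a_I$ and $W_I(\theta)$ be the sums of the first and of the second summand over the pairs in $I$, and put $\zeta_I=\|N_I-a_I-W_I\|_\infty$. General position and Eq. (2.3) give $E\zeta_I\le Cn^2r$ for each fixed $I$.

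For the upper bound, let $\gamma$ attain $\Delta$ and take $m=\lceil n(1-(1+\Delta)^{-1/2})\rceil$. By averaging over subsets and by Eq. (2.1), some non-random $I$ of size $n-m$ has $W_I(\gamma)\le\Delta\binom{n-m}2\le M_m$. Lemma 3.2 gives $c(N_I,\gamma)\le M_m+nq+4\zeta_I$. Apply Lemma 4.1 and take expectations.

For the lower bound, suppose that $m$ outliers make some $\gamma\in S^-$ a minimizer. Then $N_I(\gamma)-N_I(\beta)\le M_m$ on the retained set, and therefore $N(\gamma)-N(\beta)\le2M_m$. The left side is at least $\Delta\binom n2-2\zeta$, where $\zeta=\zeta_{\{1,\dots,n\}}$. Eq. (2.1) now yields
$$(1-\check\epsilon)^2\le1-\Delta/2+C(\zeta/n^2+1/n).$$
Take square roots, using $1-\Delta/2\ge1/2$, and then expectations. $\Box$

**Example 4.1** (Both bounds are attained). Let $p=q=2$ and $\beta\propto(1,1)$. We perturb the following designs slightly into general position and take bounded errors so small that all $\omega_{ij}=1$. The limits follow from Cor. 4.1.

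**i)** Put $\lceil an\rceil$ points on the diagonal, above and to the right of all others, and put the others on the line spanned by $(2,-1)$. Every $\gamma\in S^-$ misranks all pairs that involve a diagonal point, and $\gamma\propto(-1,-3)$ misranks no other pair. Thus $\Delta\to b(a)$. Deleting $m\le\lceil an\rceil$ diagonal points removes $M_m$ misrankings, so the lower bound is attained in the limit for every $\Delta\in\,]0,1]$.

**ii)** Form $k$ equal blocks, the $l$-th on the segment $l(2,-1)+[0,0.1]\cdot(1,1)$. Every $\gamma\in S^-$ misranks all pairs within blocks, and $\gamma\propto(-1,-3)$ misranks only those. Thus $\Delta\to1/k$. By convexity, it is best to delete equally from all blocks, so the upper bound is attained in the limit for $\Delta=1/k$.

## 5 Random designs

Now let the instances be i.i.d. copies of $(X,Y)$ with $Y=g(X\beta+\xi)$. Here $\beta\in\Theta$, $g$ is strictly increasing, $X$ has a density and $\xi$ is independent of $X$. The model may depend on $n$. With an independent copy $(X',Y')$, the ranking risk is $R(\theta)=P((Y-Y')(X-X')\theta<0)$.

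### 5.1 Maximum bias

We first consider the finite-sample form of convex contamination. The first $n-m$ instances are retained, and the attacker chooses the other $m$ after seeing them.

**Theorem 5.1.** *Let $r\to0$ and $m/n\to\epsilon\in\,]0,1[$, and put $\lambda=(1-\epsilon)^{-2}-1$. For every $\eta>0$, the following holds with probability tending to one.*

**a)** *For all outliers, $R(\hat\beta)-R(\beta)\le\lambda+\eta$.*

**b)** *For every $\gamma\in\Theta$ with $R(\gamma)-R(\beta)\le\lambda-\eta$, suitable outliers force $\hat\beta$ arbitrarily close to $\gamma$.*

**Proof.** Since $Y\ne Y'$ almost surely, Eq. (4.1) holds conditionally on $(X,X')$. Integrating it shows that $R=R(\beta)+\ell_\mu$ for a finite measure $\mu$ with a density. Lemma 3.2 i) and iii) then give $c(R,\gamma)=R(\gamma)-R(\beta)$. By Eq. (2.3) and Lemma 3.2 ii), the retained set $I$ satisfies
$$E\sup_{\gamma\in\Theta}\Big|c(N_I,\gamma)-\binom{n-m}2\big(R(\gamma)-R(\beta)\big)\Big|\le Cn^2r .$$
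As $M_m/\binom{n-m}2\to\lambda$, both claims follow from Thm. 3.1. $\Box$

**Corollary 5.1.** *In addition, let $X\sim\mathcal N(0,I_p)$, $\xi\sim\mathcal N(0,\sigma^2)$ with fixed $\sigma\ge0$, and $q\ge2$. Put $\rho=(1+\sigma^2)^{-1/2}$. The supremum over all outliers of the angle between $\hat\beta$ and $\beta$ converges in probability to the solution $B\in[0,\pi]$ of*
$$\arccos(\rho\cos B)=\min\{\arccos\rho+\pi\lambda,\ \pi-\arccos\rho\}.$$

**Proof.** At the angle $\alpha$ from $\beta$, the normal orthant formula gives $R=\arccos(\rho\cos\alpha)/\pi$, which increases strictly with $\alpha$. All angles occur, since $\Theta$ is connected and contains $\pm\beta$. $\Box$

The curve does not depend on the dimension. As $\epsilon\to0$, we have $B\sim2\sqrt{\pi\sigma\epsilon}$ for $\sigma>0$ and $B\sim2\pi\epsilon$ for $\sigma=0$.

### 5.2 The limit of the OIBDP without noise

In Def. 2.1, the attacker also selects the instances to be replaced. For a law $H$ on $\mathbb R^2$, we therefore define the **trimmed discordance**
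$$\Psi_H(\epsilon)=\inf\big\{(H'\otimes H')\{(x-x')(y-y')<0\}\ :\ 0\le H'\le H,\ H'(\mathbb R^2)=1-\epsilon\big\}.$$
It is non-increasing, 2-Lipschitz and at most $(1-\epsilon)^2$. Let $H_\gamma$ be the law of $(X\beta,X\gamma)$ and put $\psi=\inf_{\gamma\in S^-}\Psi_{H_\gamma}$. The equation $\psi(\epsilon)=b(\epsilon)$ has a unique solution $\epsilon_P\in[0,1-\sqrt{0.5}]$.

The following lemma is proved in the Appendix.

**Lemma 5.1.** *Let $H$ have continuous marginals, and cut the plane at their $k$-quantiles into $k^2$ cells. If a law $\tilde H$ differs from $H$ by at most $\zeta$ on each cell, then*
$$|\Psi_H(\epsilon)-\Psi_{\tilde H}(\epsilon)|\le C(1/k+k^2\zeta).$$
*If $\tilde H$ is the empirical law of $n$ points and $\epsilon=m/n$, one may restrict the infimum for $\tilde H$ to subsamples of size $n-m$, at the cost of replacing $\zeta$ by $\zeta+1/n$.*

In particular, $\Psi_H$ is continuous under weak convergence to a law with continuous marginals. The infimum defining $\psi$ may thus be taken over the closure of $S^-$.

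**Theorem 5.2.** *If $\xi=0$, then $E|\check\epsilon-\epsilon_P|\le Cr^{1/3}$.*

**Proof.** For each $\gamma$, the cells of $H_\gamma$ correspond to intersections of at most four halfspaces in $\mathbb R^p$. By Eq. (2.2), the largest deviation $\zeta$ between their empirical and true masses, over all $\gamma\in\Theta$, satisfies $E\zeta\le Cr$. Lemma 5.1 with $k=\lceil r^{-1/3}\rceil$ and Eq. (2.1) show that
$$\chi=\max_m\Big|\binom n2^{-1}\Big(\min_{|I|=n-m,\ \gamma\in S^-}N_I(\gamma)-M_m\Big)-(\psi-b)(m/n)\Big|$$
has expectation at most $Cr^{1/3}$. The function $b-\psi$ is increasing, with slope at least one on $[0,1/2]$. Hence $|m_1/n-\epsilon_P|\le C(\chi+1/n)$, and Cor. 4.1 completes the proof. $\Box$

### 5.3 Independent regressors

All products of two continuous laws have the same trimmed discordance, which we call $\Psi_0$. In the Appendix, we show that the optimal trimming removes two hyperbolic corners of the unit square. This gives the following formula.

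**Lemma 5.2.** *For $0<\epsilon\le0.155$, let $z\in\,]0,1[$ solve $1-z+z\log z=\epsilon/2$. Then*
$$\Psi_0(\epsilon)=\tfrac12-(1-z)^2-z\epsilon+\tfrac12\epsilon^2 .$$

The unique solution $\epsilon_*$ of $\Psi_0=b$ is therefore given by
$$\epsilon_*=2(1-z+z\log z),\qquad(1-z)^2+(2+z)\epsilon_*-\tfrac32\epsilon_*^2=\tfrac12,$$
with $z=0.6357\ldots$ and $\epsilon_*=0.1526\ldots$.

**Theorem 5.3.** *Let $\xi=0$ and let the components of $X$ be independent.*

**i)** *We always have $\epsilon_P\ge1-\sqrt3/2=0.1339\ldots$. If $\|\beta\|_0<q$, then also $\epsilon_P\le\epsilon_*$.*

**ii)** *If $X\sim\mathcal N(0,I_p)$, then $\epsilon_*\le\epsilon_P\le\epsilon_*+(8q)^{-1/2}$, and $\epsilon_P=\epsilon_*$ if $\|\beta\|_0<q$.*

**iii)** *If the components share a fixed law with finite variance and $\|\beta\|_\infty\to0$, then $\epsilon_P\to\epsilon_*$. If also $r\to0$, then $E|\check\epsilon-\epsilon_*|\to0$.*

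**Proof. i)** Let $\gamma\in S^-$. After changing the signs of some coordinates, $\beta\ge0$ and $\gamma\le0$ componentwise. The events $\{(X-X')\beta>0\}$ and $\{(X-X')\gamma<0\}$ have probability $1/2$ and are increasing in the independent components of $X-X'$. Increasing events of independent variables are non-negatively correlated (Harris [1960]), so $\Psi_{H_\gamma}(0)\ge1/2$. Trimming removes pairs of mass at most $b(\epsilon)$. Thus $\psi\ge1/2-b$, which gives $b(\epsilon_P)\ge1/4$.

If $\|\beta\|_0<q$, choose $j$ with $\beta_j=0$. The unit vector $e_j$ lies in the closure of $S^-$, and $H_{e_j}$ is a product law. Hence $\psi\le\Psi_0$.

**ii)** Let $G$ and $W$ be independent and continuously distributed, let $a\ge0$, and let $H$ be the law of $(G,W-aG)$. The bijection $(x,y)\mapsto(x,y-ax)$ maps discordant pairs to discordant pairs. The newly discordant pairs have mass $\Psi_H(0)-1/2$. Therefore
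$$\Psi_0\le\Psi_H\le\Psi_0+\Psi_H(0)-\tfrac12 . \tag{5.1}$$
This also holds if $W=0$ and $a>0$, in which case $\Psi_H(\epsilon)=(1-\epsilon)^2$.

For normal $X$ and $\gamma$ in the closure of $S^-$, the law $H_\gamma$ has this form with $a=-\beta\gamma$, and $\Psi_{H_\gamma}(0)-1/2=\arcsin(a)/\pi\le a/2$. This proves $\epsilon_P\ge\epsilon_*$, with equality for $\|\beta\|_0<q$ by i).

If $\|\beta\|_0=q$, there is $j$ with $0<|\beta_j|\le q^{-1/2}$. The choice $\gamma=-\operatorname{sign}(\beta_j)e_j$ gives $\psi\le\Psi_0+1/(2\sqrt q)$, so $b(\epsilon_P)\le b(\epsilon_*)+1/(2\sqrt q)$. It remains to use $b'\ge\sqrt2$ on $[0,1-\sqrt{0.5}]$.

**iii)** We may standardize the components, which we denote by $X^{(j)}$. Take any sequence of vectors $\gamma$ in the closure of $S^-$. Order the coordinates by decreasing $|\gamma_j|$ and pad with zeros. Along a subsequence, $\gamma_j\to h_j$ for each $j$, and $\beta\gamma\to-a\le0$.

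Let $J\to\infty$ so slowly that $\sum_{j\le J}(\gamma_j-h_j)^2\to0$ and $J\|\beta\|_\infty^2\to0$. The contribution of the first $J$ coordinates to $(X\beta,X\gamma)$ converges in law to $(0,\sum_jh_jX^{(j)})$. The other coordinates are independent of these and have coefficients of size at most $\max(\|\beta\|_\infty,J^{-1/2})$. By Lindeberg's theorem, their contribution converges to a normal vector with variances $1$ and $1-\sum_jh_j^2$ and covariance $-a$.

So $H_\gamma$ converges to the law of $(G,W-aG)$, where $G$ is standard normal and $W$ is independent of $G$. Either $W$ is continuously distributed, or $W=0$ and $a=1$. Lemma 5.1 and Eq. (5.1) give $\liminf\psi\ge\Psi_0$. For $\gamma=-\operatorname{sign}(\beta_j)e_j$ with $\beta_j\ne0$, the limit has $a=0$, so $\limsup\psi\le\Psi_0$. By monotonicity, $\epsilon_P\to\epsilon_*$. The last claim follows from Thm. 5.2. $\Box$

## 6 Discussion

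### 6.1 The role of the dimension

With independent normal regressors, a higher dimension does not protect the estimator. A noise-free univariate model has the asymptotic OIBDP $0.2928\ldots$. By Thm. 5.3 ii), admitting one irrelevant regressor lowers it to $0.1526\ldots$, because a sign-reversed coefficient then needs to misrank only about half of the pairs. If the attacker cannot select the instances to be replaced, Thm. 5.1 gives the threshold $1-\sqrt{2/3}=0.1835\ldots$ in the same model. The same values hold for $p\gg n$, provided that $\|\beta\|_0<q$ and $q\log(ep/q)=o(n)$.

### 6.2 Lower bounds for the OIBDP

Werner [2021, Sec. 8.3] points out that lower bounds must depend on the design, the coefficient and the error law. Thm. 4.2 shows that the single number $\Delta$ captures this dependence, up to a factor of two and the error $Cr$.

### 6.3 Limitations

Our results concern exact minimizers of the indicator loss and are informative only for small $r$. They do not cover unrestricted estimators with $p$ proportional to $n$. The outliers in Lemma 3.1 have very large regressors. On a bounded regressor space, our lower bounds for the OIBDP remain valid, but our construction does not establish the upper bounds. We also do not claim that $m_0$ can be computed efficiently.

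## 7 Conclusion

Up to a negligible error, outliers in hard ranking are as powerful as freely chosen comparisons, one for each pair that they enter. This determines the OIBDP at every sample and the maximum bias in monotone transformation models. For noise-free data with many comparable i.i.d. regressors, replacing about $15.26\%$ of the instances is asymptotically necessary and sufficient to reverse all signs.

## A Additional proofs

### A.1 Proof of Lemma 5.1

Let $H'$ be a measure below $H$ or below $\tilde H$, with cell masses $a=(a_A)$. Put $\Lambda(a)=\sum a_Aa_{A'}$, where the sum runs over the ordered pairs of cells that lie in different rows and columns and are in discordant position. The discordant mass of $H'$ differs from $\Lambda(a)$ by at most the mass of the pairs that share a row or a column. That mass is at most $2(1/k+k\zeta)$. Moreover, $|\Lambda(a)-\Lambda(a')|\le2\|a-a'\|_1$.

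Given cell masses that are feasible for one of the two laws, truncate them at the cell masses of the other law. If a subsample is required, also round them down to multiples of $1/n$. Then refill them to the total mass $1-\epsilon$. The result is feasible for the other law, and its $\ell_1$-distance from $a$ is at most $2k^2\zeta$, or $2k^2(\zeta+1/n)$ with rounding. $\Box$

### A.2 Proof of Lemma 5.2

We work with the uniform law on $[0,1]^2$ and reflect one axis. Discordant pairs then become pairs that are comparable in the componentwise order $\prec$. Let $v:[0,1]^2\to[0,1]$ with $\int v=\epsilon$ be the deleted density, and put
$$K(v)=\iint_{s\prec s'}v(s)v(s')\,ds\,ds',\qquad d(x,y)=xy+(1-x)(1-y),\qquad\Gamma(v)=\int vd-K(v).$$
Here $d(s)$ is the area of the points comparable to $s$. Since $K(1-v)=1/4-\Gamma(v)$, we have $\Psi_0(\epsilon)=1/2-2\sup\Gamma$. The supremum is attained, because the feasible set is weakly compact in $L^2$ and $K$ has a Hilbert–Schmidt kernel. Let $v$ be a maximizer.

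The set $\{xy>z\}$ has the area $t(z)=1-z+z\log z$. Define $F$ by
$$F(t(z))=\int_{\{xy>z\}}xy\,dx\,dy=\tfrac14\big((1-z)^2+2z\,t(z)\big).$$
Then $F(t)$ is the largest integral of $xy$ over a set of area $t$.

**Step 1: $v$ vanishes outside $A_-=[0,\frac12]^2$ and $A_+=[\frac12,1]^2$.** The gradient of $\Gamma$ at $v$ is a function $\tilde d$ with $d-\epsilon\le\tilde d\le d$. By first-order optimality, there is a level $\tau$ such that, almost everywhere, $v=1$ on $\{\tilde d>\tau\}$ and $v=0$ on $\{\tilde d<\tau\}$.

Suppose that $\tau\le1/2$. Then $v=1$ on
$$\{d>1/2+\epsilon\}=\{(2x-1)(2y-1)>2\epsilon\}.$$
This set has the area $t(2\epsilon)/2\ge t(0.31)/2>0.16>\epsilon$, a contradiction. So $\tau>1/2$, and $v=0$ on $\{d\le1/2\}$.

Write $v=v_++v_-$ for the parts on $A_\pm$, with masses $t_\pm$. Almost every point of $A_-$ precedes almost every point of $A_+$, so
$$\Gamma(v)=\Gamma(v_+)+\Gamma(v_-)-t_+t_- . \tag{A.1}$$

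**Step 2: $\Gamma(v_\pm)\le F(t_\pm)$.** By symmetry, it suffices to treat $w=v_+$. In each row $y$, replace $w(\cdot,y)$ by the indicator of an interval of the same mass that ends at $x=1$. Call the result $w^*$, which is still supported in $A_+$. Put
$$\delta(y)=\int x\,(w^*-w)(x,y)\,dx\ge0 .$$
Since $d$ is affine in $x$ with slope $2y-1$,
$$\int(w^*-w)\,d=\int_{1/2}^1(2y-1)\,\delta(y)\,dy .$$

Let $V_y(x)=\int_0^xw(s,y)\,ds$, and define $V^*_y$ likewise for $w^*$. Then
$$K(w)=\iint_{1/2<y<y'<1}\int V_y(x)\,w(x,y')\,dx\,dy\,dy' .$$
We have $V_y^*\le V_y$. Also, $x-V_y(x)$ is non-decreasing in $x$, so its integral against $(w^*-w)(\cdot,y')$ is non-negative. Hence
$$\int V_y^*(x)\,w^*(x,y')\,dx\le\int V_y(x)\,w^*(x,y')\,dx\le\int V_y(x)\,w(x,y')\,dx+\delta(y').$$
It follows that $K(w^*)-K(w)\le\int_{1/2}^1(y-\frac12)\,\delta(y)\,dy$, and so $\Gamma(w^*)\ge\Gamma(w)$.

Now push the columns of $w^*$ upwards in the same way, which again does not decrease $\Gamma$. The column masses of $w^*$ are non-decreasing in $x$, so the result is the indicator of an upward closed set $B$ of area $t_+$. A comparable pair meets $B$ exactly if its larger point lies in $B$. Therefore $\Gamma(\mathbf 1_B)=\int_Bxy\le F(t_+)$.

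**Step 3: the two masses are equal.** By Eq. (A.1) and Step 2,
$$\Gamma(v)\le\big(F(t_+)+\tfrac12t_+^2\big)+\big(F(t_-)+\tfrac12t_-^2\big)-\tfrac12\epsilon^2 .$$
We have $F'(t(z))=z$. Thus $F''(t(z))=1/\log z<-1$ for $z>1/e$, that is, for $t<1-2/e\approx0.264$. So $F(t)+t^2/2$ is concave on $[0,\epsilon]$, and
$$\Gamma(v)\le2F(\epsilon/2)-\epsilon^2/4 .$$

Finally, $t(z)=\epsilon/2<t(1/2)$ implies $z>1/2$. The sets $\{xy>z\}$ and $\{(1-x)(1-y)>z\}$ therefore lie in $A_+$ and $A_-$, and their union attains the bound. We conclude that $\Psi_0(\epsilon)=1/2-4F(\epsilon/2)+\epsilon^2/2$, which is the stated formula. $\Box$
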